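# Sharp Recovery Thresholds for Stochastic Plug-and-Play Image Restoration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Plug-and-Play (PnP) algorithms add noise to the iterate before denoising it. When this noise has the level $\sigma$ of the denoiser (SnoPnP), the scheme is regarded as an optimizer. When it has level $\sqrt2\sigma$ (PnP-PSGLA), it is regarded as a posterior sampler. We determine when such algorithms find the unknown signal. We consider sparse and cosparse priors on $\mathbb R^d$, the exact MMSE denoiser, $m$ generic measurements of a signal with $k$ degrees of freedom, a small data step and vanishing noise. SnoPnP recovers the signal from any initialization as soon as $m>k$, exactly like the true posterior. PnP-PSGLA recovers it when $m>(d+k)/2$ and loses it when $m<(d+k)/2$, however sparse it is. Both facts follow from one sharp threshold, which also gives the critical step size of PnP-ULA.

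## 1 Introduction

A linear inverse problem asks for a signal $x^*\in\mathbb R^d$ given an observation $y\approx Ax^*$, with $A\in\mathbb R^{m\times d}$. When $m<d$, the data-fidelity $f(x)=\frac12\|Ax-y\|^2$ is minimal on a whole affine space, and a prior $p$ must select a point of it. PnP methods [1,2] access this prior through a Gaussian denoiser $D_\sigma$.

***Stochastic versions of PnP*** Adding noise before denoising brings the input of the denoiser closer to its training data [3,4]. In its simplest form, this gives
$$x_{j+1}=D_\sigma\big(x_j-\gamma\nabla f(x_j)+\tau\sigma z_{j+1}\big),\qquad z_{j+1}\sim\mathcal N(0,I_d).\tag{1}$$
The case $\tau=1$ is the SnoPnP algorithm of Renaud, Guez, Leclaire and Papadakis [5]. They bound the averaged gradient of an underlying objective, assuming that $I-D_\sigma$ is a contractive gradient field. Hurault [6] obtains asymptotic stationarity when the injected noise is square summable. These results do not say which critical point is selected.

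***Optimization or sampling*** The case $\tau=\sqrt2$ is PnP-PSGLA [7], a proximal counterpart of the Langevin sampler PnP-ULA [8]. Its consistency is proved in [7] when the denoiser is the proximal operator of a fixed, suitably regular, weakly convex potential. This led to the interpretation that $\tau=1$ optimizes and $\tau=\sqrt2$ samples [5,7]. Priors that mix components of different dimensions, such as sparse priors, lie outside this theory.

***Recovery guarantees*** Exact posterior sampling is nearly optimal for compressed sensing [9], and the fundamental limit for sparse sources is one measurement per degree of freedom [10]. For denoiser-based algorithms, Leong and Traonmilin [11] prove recovery under a restricted isometry condition. Lee, Xu and Chi [12] show that annealed Langevin dynamics with very small steps and a Bernoulli–Gaussian prior recovers a $k$-sparse signal in polynomial time, from $k$ times a polylogarithmic number of measurements. These conditions are sufficient. To our knowledge, no sharp threshold was known for the iteration (1).

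***Contributions and outline*** Section 2 places SnoPnP, PnP-PSGLA and PnP-ULA in one family, indexed by an exponent $\theta$ which equals $1/\tau^2$ for (1). Section 3 states that, for $m>k$, the invariant law has a phase transition at
$$m=d-\theta(d-k).$$
Above this value, the law concentrates at $x^*$ at the rate of the noise. Below it, the limiting iterates miss $x^*$ and have no sparsity at all. Thus the scheme viewed as an optimizer has the recovery threshold of the posterior, while the scheme viewed as a sampler can be asymptotically singular with respect to the posterior. Section 4 proves the theorem from lemmas established in Appendix A.

## 2 Background

Let $p_\sigma=p*\mathcal N(0,\sigma^2I_d)$. We use the MMSE denoiser, given by Tweedie's formula [13]:
$$D_\sigma(w)=\mathbb E[x\mid x+\sigma z=w]=w+\sigma^2\nabla\log p_\sigma(w).\tag{2}$$
Its Jacobian is a multiple of a covariance matrix, so $-\sigma^2\nabla^2\log p_\sigma\preceq I$.

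We follow the input $w_j$ of the denoiser. For $h\in(0,1]$, $\alpha\in[0,1]$ and $\gamma,\tau>0$, set $x_j=D_\sigma(w_j)$ and
$$w_{j+1}=(1-h)w_j+hx_j-\gamma\nabla f\big((1-\alpha)w_j+\alpha x_j\big)+\tau\sigma z_{j+1}.\tag{3}$$
The relevant parameter is
$$\theta=\frac{h(2-h)}{\tau^2}.\tag{4}$$

| Algorithm | $h$ | $\alpha$ | $\tau$ | $\theta$ |
|---|---|---|---|---|
| SnoPnP | $1$ | $1$ | $1$ | $1$ |
| PnP-PSGLA | $1$ | $1$ | $\sqrt2$ | $1/2$ |
| PnP-ULA with step $h\sigma^2$, without its projection term | $h$ | $0$ | $\sqrt{2h}$ | $1-h/2$ |

In the two samplers, the data step $\gamma$ corresponds to a Gaussian likelihood of standard deviation $\sigma_y=\sigma\sqrt{h/\gamma}$. We keep $\gamma$ fixed, so that $\sigma$ and $\sigma_y$ vanish together.

## 3 Recovery threshold of stochastic Plug-and-Play

### 3.1 Priors and measurements

Fix a finite set of linear hyperplanes of $\mathbb R^d$. The word *hyperplane* always refers to one of them. Let $\mathcal E$ be the set of their intersections, including $\mathbb R^d$.

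**Assumption 1.** *The prior is $p=\sum_{E\in\mathcal E}e^{-\|x\|^2/2+\varphi_E(x)}\mathrm{Leb}_E(dx)$, where each $\varphi_E$ is bounded and Lipschitz.*

Coordinate hyperplanes give spike-and-slab priors, including the Bernoulli–Gaussian prior and priors with dependent supports. The hyperplanes $\{x_i=x_{i'}\}$, for neighbouring pixels $i,i'$, give priors on piecewise constant images.

Let $k$ be the dimension of the smallest $E\in\mathcal E$ containing $x^*$. In these examples, $k$ counts the nonzero coefficients or the constant regions.

**Assumption 2.** *(a) $\|A\|\le1$ and $1\le m\le d-3$.*

*(b) For every $E\in\mathcal E$, $\dim AE=\min(\dim E,m)$. If $\dim E<m$ and $x^*\notin E$, then $Ax^*\notin AE$.*

*(c) $\|y-Ax^*\|\le\nu\sigma_y$ for a fixed $\nu\ge0$.*

For any given $x^*$, Assumption 2(b) holds for Lebesgue-almost every $A$. The exact posterior provides the benchmark.

**Proposition 1.** *Under Assumptions 1–2, consider the posterior proportional to $e^{-f/\sigma_y^2}p$, or to $e^{-f/\sigma_y^2}p_\sigma$, as $\sigma\to0$. If $m>k$, then $\|x-x^*\|=O(\sigma)$ in probability. If $m\le k$, the posterior does not converge to $\delta_{x^*}$.*

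Proposition 1 is proved in Appendix A.2.

### 3.2 Phase transition of the invariant law

For small $\gamma$ and $\sigma$, the law of $w_j$ converges from every initialization to a unique invariant law $\pi_\sigma$ (Lemma 1).

**Theorem 2.** *Under Assumptions 1–2, let $m>k$. There is $\gamma_0>0$ such that the following holds for every fixed $\gamma\in(0,\gamma_0]$.*

*(i) If $m>d-\theta(d-k)$, there is $C$ such that for all $t>0$,*
$$\limsup_{\sigma\to0}\ \pi_\sigma\big(\|w-x^*\|>t\sigma\big)\le C/t^2 .$$

*(ii) If $m<d-\theta(d-k)$, then $\pi_\sigma$ is tight as $\sigma\to0$. Every weak limit is carried by $x^*+\ker A$ and gives mass zero to every hyperplane, in particular to $x^*$.*

*The same conclusions hold for the denoised iterate $D_\sigma(w)$.*

**Corollary 1.** *In this setting, the three algorithms behave as follows.*

| Algorithm | Recovers $x^*$ | Loses $x^*$ |
|---|---|---|
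| SnoPnP | for every $m>k$ | never for $m>k$ |
| PnP-PSGLA | $m>(d+k)/2$ | $m<(d+k)/2$ |
| PnP-ULA | $h<2(m-k)/(d-k)$ | $h>2(m-k)/(d-k)$ |

*Whenever $x^*$ is lost, the total variation distance from $\pi_\sigma$ to either posterior tends to $1$.*

Indeed, the ball $B(x^*,\sqrt\sigma)$ then has posterior mass tending to $1$ and $\pi_\sigma$-mass tending to $0$. Since this also holds for the posterior built on $p_\sigma$, the failure is caused by time discretization and not by smoothing.

The proof also bounds the time needed to find the signal. Put $n=d-m$ and
$$\chi=1+\theta\ \text{ if }\theta\ge1,\qquad \chi=2+(n-2)(1-\theta)\ \text{ if }\theta<1.$$

**Proposition 3.** *Under Assumptions 1–2, let $m>k$ and $\chi'>\chi$. For small fixed $\gamma$ and bounded $w_0$, the iterates come within $O(\sigma)$ of $x^*$ in $\sigma^{-\chi'}$ steps, with probability tending to $1$.*

For SnoPnP, $\chi=2$ in every dimension. The constants and the admissible range of $\sigma$ depend on $d$, so this is not a claim of efficiency in $d$.

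**Remark 1.** The following heuristic explains the threshold and is not used in the proof. The denoiser releases a constraint when its input violates it by about $\sigma\sqrt{2\log(1/\sigma)}$. While the constraint holds, this violation is an autoregressive process of variance $\sigma^2/\theta$. For Langevin schemes, this is the classical variance inflation on Gaussian targets [14]. Each release therefore costs $\sigma^\theta$, whereas Bayes' rule charges $\sigma$. The point $x^*$ gets weight $\sigma^{\theta k}$. The unstructured solutions fill $\sigma^{-(d-m)}$ cells of size $\sigma$, each of weight $\sigma^{\theta d}$. The two weights balance at the threshold.

## 4 Convergence analysis

The chain (3) is in general not reversible, and we have no formula for $\pi_\sigma$. We estimate its excursions from $x^*$ scale by scale. Lemmas 3–4 follow the exit-cost approach of Freidlin and Wentzell [15]. Lemmas 1 and 5 use a convex function introduced by Graf in $N$-body scattering [16].

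### 4.1 The rescaled chain

We fix a small $\varepsilon>0$, take $\gamma$ small depending on $\varepsilon$, and let $\sigma\to0$. Put $L=\log(1/\sigma)$. The letter $\Lambda$ denotes any quantity bounded by a fixed power of $L$. Constants $c,C$ never depend on $\sigma$. In the bounds $\sigma^{C\varepsilon}$, $(r'/r)^C$ and $1+C\gamma$, they do not depend on $\varepsilon$ or $\gamma$ either. Unbounded stopping times are handled by truncation.

Write $v=w/\sigma$, $v^*=x^*/\sigma$, $u=v-v^*$, $K=\ker A$ and $\mathcal L=v^*+K$. Orthogonal projections are denoted by $P$. With $\kappa=(1+\sigma^2)^{-1}$, set
$$V(v)=-\log\big(\sigma^dp_\sigma(\sigma v)\big),\qquad U_E(v)=L\dim E+\tfrac\kappa2\operatorname{dist}(v,E)^2 .$$
A subspace $E\in\mathcal E$ is *active* at $v$ if $\operatorname{dist}(v,E)\le R_0:=\sqrt{(2d+6)L}$. By (2), one step of (3) is $v'=\mathsf m(v)+\tau z$, where
$$\mathsf m(v)=v-\Gamma\nabla V(v)-\gamma A^TAu+\gamma A^Te,\qquad \Gamma=hI-\alpha\gamma A^TA,\tag{5}$$
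and $e=(y-Ax^*)/\sigma$ satisfies $\|e\|\le\nu/\sqrt\gamma$.

**Lemma 1.** *(a) There are weights $\lambda_E(v)\le C\exp(\min_{E'}U_{E'}-U_E)$, summing to $1$, such that $Q=\sum_{E\text{ active}}\lambda_EP_E^\perp$ satisfies*
$$V=\min_EU_E+O(1+\sigma^2\|v\|^2),\qquad \nabla V=\kappa Qv+\kappa\sigma^2v+O(\sigma).\tag{6}$$

*(b) The chain is ergodic. If the noise is conditioned on $\|z\|\le L$, then a set $\Omega=\{\operatorname{dist}(v,\mathcal L)\le CL,\ \|P_Kv\|\le CL/\sigma^2\}$ is invariant, and steps in $\Omega$ have length $O(L)$. For fixed $q$, $N=\lceil\sigma^{-q}\rceil$ and any Borel set $S$, this truncated chain satisfies*
$$\pi_\sigma(\sigma S)\le\sup_{v_0\in\Omega}\frac1N\,\mathbb E\,\#\{j<N:v_j\in S\}+o(1).\tag{7}$$

*(c) There is a nonnegative function $\Psi=\sigma^2\|v\|^2+O(1)$ on $\Omega$ such that, for the truncated chain and with constants independent of $\gamma$,*
$$\mathbb E\Psi(v')\le(1-c\sigma^2)\Psi(v)+C\sigma^2.\tag{8}$$

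Lemma 1 is proved in Appendix A.3. From now on we use the truncated chain on $\Omega$. Local estimates concern the chain while $\sigma\|v\|\le M$, for a fixed large $M$.

A *flat* is a nonempty set $F=E\cap\mathcal L$ with $E\in\mathcal E$. It is *proper* if $F\ne\mathcal L$, a *wall* if $\dim F=n-1$, and a *vertex* if it is a point. The hyperplanes cut $\mathcal L$ into relatively open convex *faces*. Those of dimension $n$ are *chambers*. We write $\operatorname{sep}_F(v)$ for the distance from $v$ to the nearest hyperplane not containing $F$.

Let $E(F)$ be the smallest element of $\mathcal E$ containing $F$. By Assumption 2(b), a subspace of dimension less than $m$ can meet $\mathcal L$ only at $v^*$. Hence $\{v^*\}$ is a vertex with $\dim E(\{v^*\})=k$, and all other flats satisfy $\dim E(F)=m+\dim F$. Passing from $F$ to a flat containing it with one more dimension thus increases $\dim E(F)$ by
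$$g_F=1\ \text{ if }F\neq\{v^*\},\qquad g_{\{v^*\}}=g:=m+1-k\ge2 .$$

### 4.2 Capture and release

For $o\in\mathcal L$, let $\iota(o)$ be a quarter of the distance from $o$ to the nearest hyperplane not passing through $o$, capped at $1/(10(1+M)\sigma)$.

**Lemma 2.** *There is $C_0\ge1$ such that the following holds whenever $\iota(o)\ge R_0$.*

*(a) If the stopping time $\zeta$ does not exceed the exit time of $B(o,3\iota(o))$, then $\mathbb E\|v_\zeta-o\|^2\le\|v_0-o\|^2+C\,\mathbb E\zeta$. In particular, for $r\le3\iota(o)$, going from $B(o,r/2)$ to the outside of $B(o,r)$ takes at least $cr^2$ steps with probability at least $1/2$.*

*(b) Let $C_0\le r'\le r\le\iota(o)$. From $B(o,r)$, the chain reaches $B(o,r')$ within $2r^2$ steps, without leaving $B(o,2r)$, with probability at least $c(r'/r)^C$.*

*(c) Let $o'$ be in the same face as $o$, with $\iota(o')\ge R_0$ and $\|o-o'\|=O(\iota(o'))$. From $B(o,\iota(o))$, the chain reaches $B(o',\iota(o'))$ within $C\iota(o')^2$ steps with probability at least $c(\iota(o)/\iota(o'))^C$.*

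Define the energy $W(v)=V(v)+\frac\gamma2\langle\Gamma^{-1}A^TAu,u\rangle$ and put $\eta=\varepsilon/(8+8\theta)$. Let $F$ be a proper flat. A *stay at $F$* begins when $\operatorname{dist}(v,F)\le C_0$ and $\operatorname{sep}_F(v)>L^4$, unless one is already in progress. It lasts as long as
$$\operatorname{sep}_F(v)>L^4\qquad\text{and}\qquad W(v)\le(\dim E(F)+g_F-\eta)L .$$
It ends with a *release* if the second condition fails.

**Lemma 3.** *During a stay at $F$, $\operatorname{dist}(v,F)\le C\sqrt L$ and*
$$\operatorname{dist}(\mathsf m(v),F)^2\le(1-c)\operatorname{dist}(v,F)^2+C.\tag{9}$$
*For every stopping time $\zeta$,*
$$\mathbb E\,\#\{\text{releases up to time }\zeta\}\le\sigma^{\theta g_F-\varepsilon}\,\mathbb E\,\#\{j<\zeta\text{ in a stay at }F\}.$$

The next lemma shows that this rate is nearly attained in every admissible direction.

**Lemma 4.** *Fix $\ell\ge3$. Let $\omega$ be a unit vector orthogonal to $F$ such that $G=F+\mathbb R\omega$ is a flat. Suppose $\operatorname{dist}(v_0,F)\le L^3$ and $\operatorname{sep}_F(v_0)\ge L^{\ell+1}$. With probability at least $\sigma^{\theta g_F+\varepsilon}$, the chain reaches $B(P_Fv_0+4L^\ell\omega,C_0)$ within $\Lambda$ steps.*

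**Lemma 5.** *Let $F$ be a proper flat and $L^3\le s'\le s\le c/\sigma$. Suppose $\operatorname{dist}(v_j,F)\le s$ and $\operatorname{sep}_F(v_j)\ge L^4$ for all $j<\zeta$. Then*
$$\mathbb E\,\#\{j<\zeta:L^3\le\operatorname{dist}(v_j,F)\le s'\}\le Css',$$
$$\mathbb E\,\#\{j<\zeta:\operatorname{dist}(v_j,F)\le L^3\}\le s\,\sigma^{-\theta g_F-2\varepsilon}.$$

Lemmas 2–5 are proved in Appendices A.4–A.7.

### 4.3 Large scales

Here $\theta<1$. At scales above $\sigma^{-\theta}$, the hyperplanes become negligible, and the distance to $v^*$ evolves as for an $n$-dimensional random walk.

**Lemma 6.** *Let $\beta\ge C$ and $a_i=\beta^{i-1}a_1$, with $a_1\ge\sigma^{-\theta-2\varepsilon}$ and $a_{n+1}\le c/\sigma$. For any stopping time $\zeta$, consider the times $j<\zeta$ at which $\sigma\|v_j\|\le M-1$, $\|u_j\|\ge L^3$, and $v_j$ is within $a_1$ of a hyperplane. Their expected number is at most $C\beta^{-1}(a_{n+1}^2+\mathbb E\zeta)$, with $C$ independent of $\beta$ and $a_1$.*

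Put $r_2=\sigma^{-\theta-(n+2)\varepsilon}$ and $r_3=\sigma^{-1+\varepsilon}$, with $\varepsilon$ small enough that $r_2\ll r_3$.

**Lemma 7.** *Fix $b\ge4$. Let $r\in[r_2,r_3]$ and $\|P_Ku_0\|=(1+o(1))r$. Then $\|P_Ku\|$ leaves $(r/b,br)$ in expected time at most $Cr^2$. It leaves through the lower end with probability $(1+b^{n-2})^{-1}+o(1)$, uniformly in $r$.*

Both lemmas are proved in Appendix A.8.

### 4.4 Small scales and return times

We return to arbitrary $\theta$. At scales below $\sigma^{-\theta}$, the hyperplanes are so sticky that escaping from a vertex is as hard as for a one-dimensional walk. Put $r_1=\sigma^{-\min(\theta,1)+2\varepsilon}$.

**Lemma 8.** *Either let $F$ be a vertex and $r=r_1$, or let $F$ be a wall and $r=\sigma^{-1+2\varepsilon}$. Let $o\in F$, with $\sigma o$ fixed and $\operatorname{sep}_F(o)>0$. Let $\zeta$ be the first time that $\operatorname{dist}(v,F)\notin(C_0,r)$ or $v\notin B(o,\iota(o))$. With $d_0=\operatorname{dist}(v_0,F)$,*
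$$\mathbb P\big(\operatorname{dist}(v_\zeta,F)\ge r\big)\le\frac{Cd_0+\Lambda}{r},\qquad \mathbb E\zeta\le r(Cd_0+\Lambda).$$

**Lemma 9.** *From any $v_0\in\Omega$, the expected time to reach $B(v^*,C_0)$ is at most $(1+\sigma^2\|v_0\|^2)\,\sigma^{-\chi-C\varepsilon}$.*

These lemmas are proved in Appendices A.9 and A.10. From a bounded $w_0$, the truncated chain enters $\Omega$ in $O(L)$ steps while $w$ stays bounded. Proposition 3 then follows from Lemma 9, Markov's inequality and the coupling used for (7).

### 4.5 Proof of Theorem 2

We apply (7) with $q$ so large that all the powers of $1/\sigma$ below are $o(N)$.

***Recovery*** A stay at $\{v^*\}$ can end only by a release, at which time $\|u\|=O(L)$. By Lemmas 8 and 9, the expected time until the next stay is at most $\Lambda(r_1+\sigma^{-\chi-C\varepsilon}/r_1)$. The expected time before the first stay is $o(N)$. By Lemma 3, the expected fraction of time outside stays is therefore at most
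$$\Lambda\,\sigma^{\theta g-\varepsilon}\big(r_1+\sigma^{-\chi-C\varepsilon}/r_1\big)+o(1).$$
The first term vanishes because $g\ge2$. Up to $O(\varepsilon)$, the exponent of the second is
$$\theta g+\min(\theta,1)-\chi=\begin{cases}\theta(m-k)&\text{if }\theta\ge1,\\ \theta(d-k)-(d-m)&\text{if }\theta<1.\end{cases}$$
It is positive in case (i), so the fraction tends to zero for small $\varepsilon$.

During a stay, (9) gives $\mathbb E\|u'\|^2\le(1-c)\|u\|^2+C$, and each stay begins with $\|u\|\le C_0$. Telescoping yields $\mathbb E\sum_{j<N\text{ in a stay}}\|u_j\|^2\le CN$. Markov's inequality and (7) prove (i). During a stay, (6) also gives $\|D_\sigma(w)-x^*\|\le\|w-x^*\|+O(\sigma^2)$, which handles the denoised iterate.

***Loss of the signal*** In case (ii) we have $\theta<1$. Choose $b\ge4^{1/\varepsilon}$ and levels $\varrho_i=b^ir_2$ for $0\le i\le I$, where $I$ is maximal with $\varrho_I\le r_3$. Record the successive distinct levels crossed by $\|P_Ku\|$. Let $N_i$ count the transitions from level $i$ to level $i+1$ that start before time $N$.

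The numbers of upward and downward transitions between two adjacent levels differ by at most one. By Lemma 7, with $\lambda=2b^{2-n}\le1/2$,
$$\mathbb EN_{i-1}\le\lambda\,\mathbb EN_i+1\qquad(1\le i\le I-1).$$
Lemma 2(a) gives $\mathbb EN_{I-1}\le C(1+N/r_3^2)$. Since $2^I\le\sigma^{-\varepsilon}$, we get
$$\mathbb EN_0\le C+CN\sigma^{-\varepsilon}(r_2/r_3)^{n-2}r_3^{-2}.$$
Every time with $\|u\|\le L^3$ lies in a period that starts when $\|P_Ku\|\le\varrho_0$ and ends when $\|P_Ku\|\ge\varrho_1$. At most $N_0+1$ such periods start before $N$. By Lemma 5, each contains on average at most $Cr_2\sigma^{-\theta g-2\varepsilon}$ such times. Their expected fraction is thus at most
$$\sigma^{\,2+(n-2)(1-\theta)-\theta(g+1)-C\varepsilon}+o(1)=\sigma^{(d-m)-\theta(d-k)-C\varepsilon}+o(1),$$
which tends to zero for small $\varepsilon$.

Summing (8) and using (7) gives $\limsup\pi_\sigma(\|w\|>M)\le C/M^2$, hence tightness. Weak limits are carried by $x^*+K$ because $\pi_\sigma(\sigma\Omega)\to1$. Finally, apply Lemma 6 with $\zeta=N$, fixed $\beta$ and $a_{n+1}=c/\sigma$. Together with the previous estimate, it gives
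$$\limsup_{\sigma\to0}\ \pi_\sigma\big(\|w\|<M-1,\ \operatorname{dist}(w,\text{hyperplanes})<c\beta^{-n}\big)\le C/\beta .$$
This set is open, so the bound passes to every weak limit. Letting $\beta\to\infty$ and then $M\to\infty$ proves (ii). The denoised iterate has the same limits, since $\|D_\sigma(w)-w\|=O(\sigma L)$ on $\Omega$. ∎

## 5 Conclusion

For sparse priors, the level of injected noise determines how many measurements a stochastic PnP algorithm needs. Injecting noise at the level of the denoiser attains the Bayesian limit $m>k$. A larger level $\tau\sigma$ requires an additional fraction $1-\tau^{-2}$ of the remaining $d-k$ dimensions, which is one half for the Langevin normalization. The analysis concerns the exact denoiser, a fixed dimension and a small data step. Large steps, structured operators violating Assumption 2(b), and the critical case $m=d-\theta(d-k)$ remain open.

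## References

[1] S. Venkatakrishnan, C. Bouman, B. Wohlberg. Plug-and-play priors for model based reconstruction. IEEE GlobalSIP, 2013.

[2] Y. Romano, M. Elad, P. Milanfar. The little engine that could: regularization by denoising. SIAM J. Imaging Sci. 10, 2017.

[3] M. Renaud, J. Prost, A. Leclaire, N. Papadakis. Plug-and-play image restoration with stochastic denoising regularization. ICML, 2024.

[4] C. Park et al. Stochastic generative plug-and-play priors. arXiv:2604.03603, 2026.

[5] M. Renaud, E. Guez, A. Leclaire, N. Papadakis. Equivariant denoisers for plug and play image restoration. arXiv:2511.10340, 2025.

[6] S. Hurault. Convergent plug-and-play image restoration with annealed noise levels. arXiv:2609.32393, 2026.

[7] M. Renaud, V. De Bortoli, A. Leclaire, N. Papadakis. From stability of Langevin diffusion to convergence of proximal MCMC for non-log-concave sampling. arXiv:2505.14177, 2025.

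[8] R. Laumont, V. De Bortoli, A. Almansa, J. Delon, A. Durmus, M. Pereyra. Bayesian imaging using plug & play priors: when Langevin meets Tweedie. SIAM J. Imaging Sci. 15, 2022.

[9] A. Jalal, S. Karmalkar, A. Dimakis, E. Price. Instance-optimal compressed sensing via posterior sampling. ICML, 2021.

[10] Y. Wu, S. Verdú. Rényi information dimension: fundamental limits of almost lossless analog compression. IEEE Trans. Inf. Theory 56, 2010.

[11] O. Leong, Y. Traonmilin. A recovery theory for diffusion priors: deterministic analysis of the implicit prior algorithm. arXiv:2509.20511, 2025.

[12] I. Lee, X. Xu, Y. Chi. Diffusion models are provably efficient priors for sparse recovery. arXiv:2611.24602, 2026.

[13] B. Efron. Tweedie's formula and selection bias. J. Amer. Statist. Assoc. 106, 2011.

[14] A. Wibisono. Sampling as optimization in the space of measures. COLT, 2018.

[15] M. Freidlin, A. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 3rd ed., 2012.

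[16] G. M. Graf. Asymptotic completeness for N-body short-range quantum systems: a new proof. Comm. Math. Phys. 132, 1990.

[17] S. Meyn, R. Tweedie. *Markov Chains and Stochastic Stability*. Cambridge, 2nd ed., 2009.

[18] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proc. AMS 6, 1955.

[19] S. Ethier, T. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

## Appendix A Technical proofs

### A.1 Preliminary technical results

**Lemma 10.** *(a) Suppose $v$ is within $r\le c/\sigma$ of $\mathcal L$ and of each element of a subfamily of $\mathcal E$. Then the intersection of this subfamily with $\mathcal L$ is a flat within $Cr$ of $v$.*

*(b) Let $L^2\le a_1\le\dots\le a_{n+1}\le c/\sigma$. Every $v\in\Omega$ within $a_1$ of a hyperplane belongs, for some proper flat $F$, to the zone*
$$Z_F=\{\operatorname{dist}(\cdot,F)\le Ca_i,\ \operatorname{sep}_F>a_{i+1}\},\qquad i=n-\dim F .$$

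*Proof.* (a) Before rescaling, finitely many linear systems are involved. An inconsistent one has a residual bounded from below. For a consistent one, the residual controls the distance to the solution set.

(b) Let $F_i$ be the intersection of $\mathcal L$ with the hyperplanes within $a_i$ of $v$. These flats decrease, and $F_1$ is proper. Take the least $i\ge1$ such that $F_{i+1}$ has codimension at most $i$ in $\mathcal L$. Then $F_i=F_{i+1}$ has codimension $i$, and (a) concludes. ∎

**Lemma 11** (Graf's construction [16]). *Let $\mathcal S$ be a finite family of subspaces of a Euclidean space, closed under intersection and containing the whole space. For $R>0$ and a sufficiently large constant $\beta_0\ge2$, put*
$$\Phi(x)=\max_{S\in\mathcal S}\big(\|P_Sx\|^2+R^2\beta_0^{\operatorname{codim}S}\big)=\|x\|^2+O(R^2).$$
*Every maximizer at $x$ is contained in every $S'\in\mathcal S$ with $\operatorname{dist}(x,S')\le R$.*

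*Proof.* Let $S$ be a maximizer and $t=R^2\beta_0^{\operatorname{codim}S}$. Its value is at most $\|x\|^2+t$. Comparison with the whole space gives $\operatorname{dist}(x,S)^2\le t$, hence $\operatorname{dist}(x,S\cap S')^2\le Ct$ with $C$ depending only on $\mathcal S$. If $S\not\subset S'$, the value of $S\cap S'$ is at least $\|x\|^2+(\beta_0-C)t$. This is a contradiction when $\beta_0>C+1$. ∎

### A.2 Proof of Proposition 1

The functions $\varphi_E$ change posterior probabilities by bounded factors, so we may take them constant. The evidence of the component $E$ is then proportional to $\mathcal N(y;0,AP_EA^T+\sigma_y^2I)$. It has order $\sigma^{\dim AE-m}$ if $Ax^*\in AE$, and is exponentially small otherwise.

If $m>k$, Assumption 2(b) shows that the $k$-dimensional subspace containing $x^*$ dominates all the others. The matrix $A$ is injective on it, so its Gaussian posterior has mean $x^*+O(\sigma)$ and covariance $O(\sigma^2)$.

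If $m\le k$, all evidences are $O(1)$. The component $\mathbb R^d$ then keeps a weight bounded from below, and its posterior is spread along $\ker A$.

For $p_\sigma$, replace $P_E$ by $P_E+\sigma^2I$, which changes none of these orders. ∎

### A.3 Proof of Lemma 1

(a) Completing the square in each component gives
$$\sigma^dp_\sigma(\sigma v)=e^{-\kappa\sigma^2\|v\|^2/2}\sum_Ee^{-U_E(v)+\psi_E(\sigma v)} .$$
Up to a bounded constant, $\psi_E(w)=\log\mathbb E\exp\varphi_E(\kappa P_Ew+\sigma\sqrt\kappa P_Ez)$. This function is bounded and Lipschitz, uniformly in $\sigma$. Let $\lambda_E$ be the normalized terms of the sum, and differentiate. Since $U_{\mathbb R^d}=dL$, an inactive subspace has $\lambda_E\operatorname{dist}(v,E)=O(\sigma^2)$. This gives (6).

(b) We have $\|Qv\|\le R_0$. Thus (5) is a strict affine contraction plus a continuous term of size $O(\sqrt L)$ plus Gaussian noise. Such a chain has a positive continuous transition density and satisfies a geometric drift condition, so it is ergodic [17].

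The linear part contracts $P_K^\perp u$ by a factor $1-c\gamma$ and $P_Kv$ by $1-h\kappa\sigma^2$. This gives the invariance of $\Omega$ and the bound on the steps. Under the invariant law, it also gives $\mathbb E\|P_K^\perp u\|\le C\sqrt L$ and $\mathbb E\|P_Kv\|\le C\sqrt L/\sigma^2$. Hence $\pi_\sigma(\sigma\Omega)\to1$. The stationary chain can be coupled with the truncated one for $N$ steps, except with probability $N\,\mathbb P(\|z\|>L)=o(1)$. This proves (7).

(c) Apply Lemma 11 in $K$ to $\{E\cap K:E\in\mathcal E\}$, with a large constant $R$. Let $\tilde\Phi$ be the convolution of $\Phi$ with a smooth even probability density supported in the unit ball. Then $\tilde\Phi-\|\cdot\|^2$ and its first two derivatives are bounded. Put $x=\sigma P_Kv$ and $\Psi(v)=\tilde\Phi(x)$.

If $E$ is active at $v\in\Omega$, then $\operatorname{dist}(x,E)\le\|x^*\|+1$, so $\operatorname{dist}(x,E\cap K)\le R-3$. On $B(x,3)$, the maximum defining $\Phi$ can therefore be restricted to subspaces $S$ contained in all active subspaces. These satisfy $P_SQ=0$. Consequently
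$$\Psi(v')=\tilde\Phi\big((1-h\kappa\sigma^2)x+O(\sigma^2)+\tau\sigma P_Kz\big).$$
A second-order Taylor expansion gives (8). ∎

### A.4 Proof of Lemma 2

For $v\in B(o,3\iota(o))$, every active subspace contains $o$. Put $x=v-o$, $s=\sqrt\gamma\|Ax\|$ and $t^2=\langle Qx,x\rangle\ge\|Qx\|^2$. By (5) and (6), $\mathsf m(v)-o=x-\Delta+O((1+M)\sigma)$, where
$$\langle x,\Delta\rangle\ge\kappa ht^2-\sqrt\gamma\,st+s^2-\nu s,\qquad\|\Delta\|\le ht+\sqrt\gamma(s+\nu).$$
Expanding the square and using $(1+M)\sigma\|x\|\le1$, we get for small $\gamma$
$$\|\mathsf m(v)-o\|^2\le\|x\|^2-\tfrac h2\langle Qx,x\rangle-\gamma\|Ax\|^2+C_1,\tag{10}$$
with $C_1$ independent of $\gamma$ and $M$. Optional stopping proves (a).

(b) By Anderson's inequality [18], $\mathbb P(\|x+\tau z\|\le\rho)$ is nonincreasing in $\|x\|$. Until the exit from $B(o,2r)$, we can therefore couple $\|v_j-o\|$ below the chain
$$\rho_0=r,\qquad\rho_{j+1}=\big\|(\rho_j^2+C_1)^{1/2}e_1+\tau z_{j+1}\big\|,$$
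where $e_1$ is a fixed unit vector. The increments of $\rho_j^2$ have mean $C_1+\tau^2d+o(1)$ and variance $4\tau^2\rho_j^2(1+o(1))+O(1)$. By diffusion approximation [19, Chapter 7], $\rho^2_{\lfloor r^2t\rfloor}/r^2$ converges to a time-scaled squared Bessel process as $r,L\to\infty$. With positive probability, this process goes below $1/4$ before time $1$ and before reaching $4$. So for $r\ge C_0$, the radius is halved within $r^2$ steps with probability bounded from below. Iterating proves (b).

(c) On a face, $\iota$ is concave and $\frac14$-Lipschitz. Move the centre along $[o,o']$ by steps of a quarter of the current value of $\iota$, and apply (b) with $r=\iota$ and $r'=\iota/4$ before each move. By concavity, there are $O(1+|\log(\iota(o')/\iota(o))|)$ moves. Their durations sum to $O(\iota(o')^2)$. ∎

### A.5 Proof of Lemma 3

During a stay, (6) gives $\operatorname{dist}(v,\mathcal L)\le C\sqrt L$ and $\min_EU_E\le(\dim E(F)+g_F-\eta)L+O(1)$. Hence the active subspaces of dimension less than $\dim E(F)+g_F$ carry total weight $1-o(1)$. They contain $F$, and by the definition of $g_F$ they meet $\mathcal L$ exactly in $F$. For each of them,
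$$\operatorname{dist}(v,F)\le C\big(\operatorname{dist}(v,E)+\operatorname{dist}(v,\mathcal L)\big).$$
This gives $\operatorname{dist}(v,F)\le C\sqrt L$. Together with (10) at $o=P_Fv$, it also gives (9).

Next, (5) reads $\Delta:=v'-v=-\Gamma\nabla W(v)+\xi$, with $\xi=\tau z+\gamma A^Te$. Since $\nabla^2W\preceq(1+C\gamma)I$,
$$W(v')-W(v)\le\langle\Gamma^{-1}(\xi-\Delta),\Delta\rangle+\frac{1+C\gamma}2\|\Delta\|^2\le(1+C\gamma)\frac{(\tau\|z\|+\nu)^2}{2h(2-h)}.\tag{11}$$
The last inequality follows by maximizing over $\Delta$.

Let a stay begin at time $j_0$ and end with a release at time $j$. Put $i=\max(j_0,j-J)$, for a large constant $J$. We claim that
$$\textstyle\sum_{l=i+1}^{j}\|z_l\|^2\ge2(\theta g_F-\varepsilon/2)L .$$
Suppose not. Then some $i'\in[i,j-1]$ satisfies $\operatorname{dist}(v_{i'},F)^2\le\eta L$. This is clear if $i=j_0$. Otherwise, (9) gives $\operatorname{dist}(v_{l+1},F)\le(1-c)\operatorname{dist}(v_l,F)+C+\tau\|z_{l+1}\|$. Summing over the $J$ steps bounds the average distance by $C\sqrt{L/J}+C$, which suffices for large $J$.

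At time $i'$ we thus have $W\le(\dim E(F)+\eta)L$. Summing (11) from $i'$ to $j$ yields
$$\tfrac12\textstyle\sum_{l=i+1}^{j}\|z_l\|^2\ge\theta(g_F-2\eta)L/(1+C\gamma)-O(\sqrt L).$$
For small $\gamma$ this is a contradiction, which proves the claim.

Each release is therefore associated with a time $i$ of its own stay such that $z_{i+1},\dots,z_{i+J}$ have total squared norm at least $2(\theta g_F-\varepsilon/2)L$. Given the past at time $i$, this $\chi^2$ tail event has probability at most $\sigma^{\theta g_F-\varepsilon}$. Summing over $i$ concludes. ∎

### A.6 Proof of Lemma 4

Let $o=P_Fv_0$. By Lemma 2(b), the chain reaches $B(o,C_0)$ within $\Lambda$ steps with probability at least $1/\Lambda$. Near $o$, only the hyperplanes containing $F$ matter, and we discard the others.

***Cost of a path*** Say that $E$ *governs* a point $x$ if it is the unique minimizer of $\dim E+\frac12\operatorname{dist}(x,E)^2$. In that case, for $v\in B(o+\sqrt Lx,C_0)$, (5) and (6) give
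$$\mathsf m(v)=o+\sqrt L\,(x-hP_E^\perp x)+O(\gamma\sqrt L)+O(1).$$
Define the cost of a step from $x$ to $x'$ as $\|x'-x+hP_E^\perp x\|^2/(2\tau^2)$. The chain follows a fixed finite path of governed points, within distance $C_0$ after scaling, with probability at least $\sigma^{\text{total cost}+O(\gamma)+o(1)}$. A segment contained in $E$ and governed by $E$ can be followed at arbitrarily small cost, by subdividing it.

***Construction of the path*** The retained hyperplanes cut $\mathbb R^d$ into relatively open cones. The cone containing $\omega$ spans $E(G)$. Choose a flag of its faces $\mathcal C_0=E(F),\mathcal C_1,\dots,\mathcal C_{g_F}\ni\omega$. Their spans $E_i$ belong to $\mathcal E$ and have dimensions increasing by one.

Let $\mathcal C_i^\circ$ be the set of points of $\mathcal C_i$ farther than $\sqrt{2d}$ from every hyperplane not containing $E_i$. This set is convex and governed by $E_i$, and $0\in\mathcal C_0^\circ$.

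Let $\mathbf n$ be the unit normal to $E_i$ in $E_{i+1}$ pointing towards $\mathcal C_{i+1}$. Take $\bar s$ large, and then $x\in\mathcal C_i$ farther than $\bar s+\sqrt{2d}$ from the hyperplanes not containing $E_i$. The point $x+s\mathbf n$ is governed by $E_i$ for $0\le s<\sqrt2$ and by $E_{i+1}$ for $\sqrt2<s\le\bar s$. Moreover, $x+\bar s\mathbf n\in\mathcal C_{i+1}^\circ$.

Choose $s_+>\sqrt2$ with $(1-h)s_+<\sqrt2$. Cross the threshold along $s_0=0$ and $s_l=(1-h)^{J-l}s_+$ for $1\le l\le J$. The cost is at most
$$\frac{s_+^2}{2\tau^2}\Big((1-h)^{2J-2}+h(2-h)\Big),$$
which can be made arbitrarily close to $\theta$. Concatenating, we reach $\varrho\omega$, for any large constant $\varrho$, at total cost at most $\theta g_F+\varepsilon/4$. The path does not depend on $\gamma$.

***Conclusion*** For large $\varrho$, the point $o+\varrho\sqrt L\omega\in G$ has $\iota\ge R_0$. Parts (c) and (b) of Lemma 2 take the chain from there to $B(o+4L^\ell\omega,C_0)$ within $\Lambda$ steps, with probability at least $1/\Lambda$. Taking $\gamma$ small completes the proof. ∎

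### A.7 Proof of Lemma 5

Let $\mathsf N$ be the orthogonal complement in $K$ of the direction of $F$. Apply Lemma 11 in $\mathsf N$, with $R=L^2$, to the intersections of $\mathsf N$ with the directions of the flats containing $F$. For $o\in F$, put $x=P_{\mathsf N}(v-o)$ and $\rho=\sqrt{\Phi(x)}$. Then $\rho=\operatorname{dist}(v,F)+O(L^2)$.

Let $S$ be a maximizer at $x$. An active subspace $E$ contains $F$, and $\operatorname{dist}(v,E\cap\mathcal L)\le CL$ by Lemma 10(a). So $S\subset E\cap K$, and therefore $P_S(v'-v)=\tau P_Sz+O(\sigma)$. The square root of the term indexed by $S$ is convex in $x$, which gives
$$\rho'\ge\rho+\tau\langle\mathbf g,z\rangle-C\sigma\|\mathbf g\|,\qquad\mathbf g=P_Sx/\rho .$$
If $S=\{0\}$, then $\mathbf g=0$ and $\rho=O(L^2)$. Otherwise, comparison with the term indexed by $\{0\}$ gives $\frac12\le\|\mathbf g\|^2\le1$.

Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''=s^{-1}\mathbf 1_{[0,3s]}+s'^{-1}\mathbf 1_{[0,3s']}$, so that $0\le\psi'\le6$. When $S=\{0\}$, $\psi(\rho)$ does not decrease. Otherwise, its expected increment is at least
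$$c/s+(c/s')\mathbf 1_{\rho\le2s'}-C\sigma\ \ge\ (c/s')\mathbf 1_{\rho\le2s'},$$
because $\sigma s$ is small. Since $\psi(\rho_\zeta)\le Cs$, the first bound follows.

By Lemma 4, the expected time to go from distance at most $L^3$ to distance $2L^3$, or to time $\zeta$, is at most $\Lambda\sigma^{-\theta g_F-\varepsilon}$. Each passage completed before $\zeta$ ends at a distance in $[L^3,3L^3]$. By the first bound, their expected number is $O(sL^3)$. This gives the second bound. ∎

### A.8 Proofs of Lemmas 6 and 7

***Lemma 6*** Each counted time lies in a zone $Z_F$ of Lemma 10. Fix $F$, of codimension $i$. Start an *episode* when the chain visits $Z_F$ at a counted point $v$, and end it when the chain leaves $B(P_Fv,a_{i+1}/4)$.

By Lemma 5, an episode contains on average at most $Ca_ia_{i+1}$ counted visits to $Z_F$. For $F\ne\{v^*\}$, this uses $g_F=1$ and $a_i\ge\sigma^{-\theta-2\varepsilon}$. For $F=\{v^*\}$, only the first bound of Lemma 5 is needed.

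By Lemma 2(a), each episode lasts at least $ca_{i+1}^2$ steps with conditional probability at least $1/2$. So the expected number of episodes starting before $\zeta$ is at most $C(1+\mathbb E\zeta/a_{i+1}^2)$. Multiplying and summing over $F$ proves the lemma. ∎

***Lemma 7*** Let $\zeta$ be the exit time. Lemma 5 gives $\mathbb E\zeta\le Cr^2$. Apply Lemma 6 with $a_1=\sigma^{-\theta-2\varepsilon}$ and $\beta=\sigma^{-\varepsilon}$. It shows that the expected number of times $j<\zeta$ with $Q\ne0$ is $O(\sigma^\varepsilon r^2)$.

Let $Z=\|P_Ku\|^2$. Active subspaces contain $v^*$, so $\langle P_Ku,Qv\rangle=\langle u,Qu\rangle+O(LR_0)=O(L^2)$. Hence, at every step,
$$Z'-Z=2\tau\langle P_Ku,z\rangle+O(L^2).$$
When $Q=0$, the remainder equals $\tau^2\|P_Kz\|^2+o(1)$, because $\sigma r\to0$. The function $\|\cdot\|^{2-n}$ is harmonic on $K\setminus\{0\}$. By Taylor's formula, the drift of $Z^{1-n/2}$ is therefore $r^{-n}\big(o(1)+O(L^2)\mathbf 1_{Q\ne0}\big)$.

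Summing gives $\mathbb EZ_\zeta^{1-n/2}=(1+o(1))r^{2-n}$. The overshoot is $O(L)=o(r)$, so the probability $p_-$ of the lower exit satisfies $p_-b^{n-2}+(1-p_-)b^{2-n}=1+o(1)$. Solving for $p_-$ concludes. ∎

### A.9 Proof of Lemma 8

Call $v$ *irregular* if its distance to some hyperplane lies in $[L^2,L^4]$, and *regular* otherwise.

**Lemma 12.** *For every stopping time $\zeta$, the expected number of irregular times before $\zeta$ is at most $\Lambda(1+\sigma^{\theta-\varepsilon}\mathbb E\zeta)$.*

*Proof.* Use the zones of Lemma 10 with $a_i=L^{3+i}$, and let $N_F$ count the irregular times before $\zeta$ spent in $Z_F$. By Lemma 2(b), from $Z_F$ a stay at $F$ begins within $\Lambda$ steps with probability at least $1/\Lambda$. Times in a stay are regular. Thus $\mathbb EN_F$ is at most $\Lambda$ times one plus the expected number of stays at $F$ that end before $\zeta$.

A stay that ends without a release ends at an irregular time. At that time, all hyperplanes containing $F$, and at least one other, are within $a_1$. The point then belongs to $Z_{F'}$ for some $F'\subsetneq F$. By Lemma 3,
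$$\mathbb EN_F\le\Lambda\Big(1+\sigma^{\theta-\varepsilon}\mathbb E\zeta+\sum_{F'\subsetneq F}\mathbb EN_{F'}\Big).$$
Induction on $\dim F$ concludes. ∎

Let $G(v)$ be the intersection of $\mathcal L$ with the hyperplanes within $L^3$ of $v$. Summing over the hyperplanes $H$ that contain $F$, define
$$Y_F(v)=\sum_{H\supset F}\operatorname{dist}(P_{G(v)}v,H).$$
By Lemma 10(a), $\|v-P_{G(v)}v\|=O(L^3)$. So $Y_F$ is comparable to $\operatorname{dist}(v,F)$ up to an additive $O(L^3)$, and its increments are $O(L^3)$.

At a regular point, $G(v')=G(v)$ and every active subspace contains $G(v)$. Moreover, the projected point crosses no hyperplane during the step. Hence
$$Y_F(v')-Y_F(v)=\tau\langle\mathbf g,z\rangle+O(\sigma),\qquad\|\mathbf g\|\le C,\tag{12}$$
with $\mathbf g$ determined by $v$. If $G(v)\supsetneq F$, then $\|\mathbf g\|\ge c$, because $\langle\mathbf g,P_{G(v)}v-P_Fv\rangle=Y_F(v)\ge c\|P_{G(v)}v-P_Fv\|>0$.

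We now prove Lemma 8. Call a time *exceptional* if it is irregular or if $G(v)=F$. By Lemma 2(b), the expected number of times before $\zeta$ with $\operatorname{dist}(v,F)\le CL^4$ is at most $\Lambda$. For a wall, this covers all exceptional times. For a vertex, we add Lemma 12. In both cases, their expected number is at most $\Lambda(1+\sigma^\varepsilon\mathbb E\zeta/r)$.

Apply (12) to $Y=Y_F$ and to $Y^2$, using $Y\le Cr$ and $\sigma r\le\sigma^{2\varepsilon}$. This gives
$$\mathbb EY_\zeta\le Y_0+\Lambda(1+\sigma^\varepsilon\mathbb E\zeta/r),\qquad c\,\mathbb E\zeta\le Cr\,\mathbb EY_\zeta+\Lambda(r+\sigma^\varepsilon\mathbb E\zeta).$$
Since $\Lambda\sigma^\varepsilon\to0$, we obtain $\mathbb EY_\zeta\le Cd_0+\Lambda$ and $\mathbb E\zeta\le r(Cd_0+\Lambda)$. Markov's inequality gives the bound on the exit probability. ∎

### A.10 Proof of Lemma 9

Let $T=\lceil C\sigma^{-1-\max(\theta,1)}\rceil$ with $C$ large, and let $r=\sigma^{-1+2\varepsilon}$. We first show that the chain can leave a wall or a vertex in a prescribed direction.

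**Lemma 13.** *Let $F$ be a wall if $\theta<1$, and a vertex other than $v^*$ if $\theta\ge1$. Let $o$ be as in Lemma 8, and $G=F+\mathbb R\omega$ as in Lemma 4. From $B(o,\iota(o))$, with probability at least $\sigma^{C\varepsilon}$, the chain reaches within $T$ steps a ball $B(o_1,\iota(o_1))$, where $\iota(o_1)\ge cr$ and $o_1$ is in the face adjacent to $o$ in the direction $\omega$.*

*Proof.* Put $X=\langle\omega,v-o\rangle$ and $X_0=4L^\ell$, with $\ell$ large. Fix a small $\delta>0$.

*Step 1: moving along $G$.* Start within $C_0$ of $o'+X_0\omega$, where $o'\in F\cap B(o,\iota(o))$. Stop at the first time $\zeta$ when $X\ge r$, or $X\le X_0/4$, or $\operatorname{dist}(v,G)\ge\delta X$, or $v\notin B(o,2\iota(o))$.

Before $\zeta$, all active subspaces contain $G$, so $X$ has increments $\tau\langle\omega,z\rangle+O(\sigma)$. Optional stopping for $X$ and $X^2$ gives $\mathbb EX_\zeta=(1+o(1))X_0$ and $\mathbb E\zeta\le CrX_0$.

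We also have $\mathbb E\operatorname{dist}(v_\zeta,G)\le\Lambda$, with a power of $L$ independent of $\ell$. For a wall this is immediate, since $G=\mathcal L$. For a vertex it follows from (12) applied to $Y_G$ and from Lemma 12, since $(\sigma^{\theta-\varepsilon}+\sigma)\mathbb E\zeta\to0$. By Lemma 2(a) at $o'$, the fourth stopping condition has probability $O(\sigma^2rX_0)=o(X_0/r)$. Therefore
$$(1+o(1))X_0\le2r\,\mathbb P(X_\zeta\ge r)+X_0/4+\Lambda/\delta+o(X_0).$$
For large $\ell$, $\mathbb P(X_\zeta\ge r)\ge X_0/(4r)$. By Markov's inequality, with probability at least $1/r$ this exit occurs within $Cr^2$ steps. For small $\delta$, the point $o_1=P_Gv_\zeta$ is then as required.

*Step 2: comparing exits.* By Lemma 2(b), the chain goes from $B(o,\iota(o))$ to $B(o,cr)$ with probability at least $\sigma^{C\varepsilon}$. By Lemmas 8 and 2(a), it then begins a stay at $F$ inside $B(o,\iota(o)/4)$ within $Cr^2$ steps, with probability at least $1/2$.

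Restart the clock at that time. Let $\zeta$ now be the minimum of $T/2$, the exit time of $B(o,\iota(o))$, and the first time that $\operatorname{dist}(v,F)\ge r$. Lemma 5 gives $\mathbb E\zeta\le Cr^2+\sigma^{-1-\theta}$, which is $o(\sigma^{-2})$ for a wall. By Markov's inequality and Lemma 2(a), $\operatorname{dist}(v_\zeta,F)\ge r$ with probability at least $1/2$.

Such an exit follows a release with no stay in between. Let $\mathcal T$ be the expected time spent in stays at $F$ before $\zeta$. Lemmas 3 and 8 give
$$1/2\le\mathcal T\,\sigma^{\theta-\varepsilon}\Lambda/r .$$
Conversely, from each time $j<\zeta$ in a stay, the event of Lemma 4 followed by the successful exit of Step 1 has conditional probability at least $\sigma^{\theta+\varepsilon}/r$. On this event, no time of $[j+\Lambda,\zeta)$ belongs to a stay at $F$. Hence at most $\Lambda$ of these events occur together. Their union has probability at least $\mathcal T\sigma^{\theta+\varepsilon}/(r\Lambda)\ge\sigma^{3\varepsilon}$. ∎

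We now prove Lemma 9. Fix, before rescaling, a reference point in each face. Suppose first that $\Psi(v_0)$ is bounded by a constant, and take $M$ large accordingly. We claim that the chain reaches $B(v^*,\iota(v^*))$ within $O(T)$ steps, with probability at least $\sigma^{C\varepsilon}$.

***Case $\theta\ge1$*** Apply Lemma 10(b) with radii of order $1/\sigma$ and large constant ratios. It places $v_0$ in a ball $B(o,\iota(o))$ with $\iota(o)\ge c/\sigma$, where we take $o=P_{\mathcal L}v_0$ if no hyperplane is within $a_1$.

Since $\mathcal L$ contains a vertex, the closure of every face is a pointed polyhedron and contains a vertex. The graph of vertices and bounded edges is connected, because this holds for each closed chamber and adjacent chambers share a vertex. Lemma 2(c) brings the chain near a vertex. We then follow a path in this graph to $v^*$, using Lemma 13 at each vertex and Lemma 2(c) along each edge.

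***Case $\theta<1$*** Use Lemma 6 with a large constant $\beta$ and $a_{n+1}=c/\sigma$. Let $\zeta$ be the first time that is not counted there. The lemma gives $\mathbb E\zeta\le a_{n+1}^2$. By (8), the probability that $\sigma\|v_\zeta\|>M-1$ is small. So with probability at least $1/2$, within $O(T)$ steps the chain either has $\|u\|<L^3$ or is farther than $a_1$ from all hyperplanes.

In the second situation, follow a sequence of adjacent chambers ending with one whose closure contains $v^*$. Use Lemma 2(c) inside each chamber and Lemma 13 at each wall.

In both cases the number of stages is bounded, and each has probability at least $\sigma^{C\varepsilon}$. This proves the claim.

***Descent to $v^*$*** If $\theta\ge1$, Lemma 2(b) brings the chain to $B(v^*,cr_1)$ with probability at least $\sigma^{C\varepsilon}$.

If $\theta<1$, use Lemma 2(b) down to radius $r_3$, then Lemma 7 down to $r_2$, then Lemma 2(b) down to $cr_1$. Each use of Lemma 7 succeeds, within a constant times the squared radius, with probability at least $b^{2-n}/4$. For $b\ge4^{1/\varepsilon}$, the whole descent has probability at least $\sigma^{(n-2)(1-\theta)+C\varepsilon}$.

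From $B(v^*,cr_1)$, Lemma 8 gives probability at least $1/2$ of reaching $B(v^*,C_0)$ within $Cr_1^2$ steps. After enlarging the constant in $T$, the probability of reaching $B(v^*,C_0)$ from $v_0$ within $T$ steps is thus at least a number $p_0$ with $T/p_0\le\sigma^{-\chi-C\varepsilon}$.

***General starting points*** By (8), $\mathbb E\Psi(v_T)\le\Psi(v_0)/2+C_2$, with $C_2$ independent of $T$, $\gamma$ and $\varepsilon$. Take $p_0$ valid on $\{\Psi\le2C_2+2\}$. Consider the quantity that equals $\Psi+(C_2+1)/p_0$ until $B(v^*,C_0)$ is reached, and zero afterwards. Until then, it decreases in expectation by at least $1$ over each block of $T$ steps. The expected hitting time is therefore at most $T\big(\Psi(v_0)+(C_2+1)/p_0\big)$, which proves Lemma 9. ∎
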